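# Sparse component analysis without spurious maxima: symmetric sources in the long-record limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. separate mixed EPR spectra by locating the local maxima of the ratio of the $L_2$ norm to the $L_1$ norm. They proved that sources satisfying a non-overlap condition are among these maxima, but they also observed spurious ones. We give conditions that exclude spurious maxima in the long-record limit, for symmetric sources of finite variance. For any number of independent sources, the local maxima are exactly the sources if each source is nonzero with probability at most $5/7$ and its amplitude density is a convex function of $x^2$. The constant $5/7$ is best possible. The conclusion also holds if each source either is unimodal and nonzero with probability at most $1/3$, or is non-Gaussian and infinitely divisible with a unimodal Lévy measure. The latter class contains completely overlapping line spectra. For two sources with independent unimodal amplitudes and dependent supports, we determine exactly how much overlap can be tolerated. In long ergodic records from these models, the sources are identified by the prominence of their maxima.

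*Keywords:* Blind source separation; Sparse component analysis; Spurious maxima; EPR spectroscopy; Khinchin inequality

## 1. Introduction

A spin-trapping experiment usually records several radicals at once, and their spectra must be separated before they can be quantified. Chang et al. [1] proposed to form linear combinations of the measurements and keep those that locally maximize a sparsity function. Their main theorem gives three conditions under which a source is a local maximum. Each needs samples at which that source vanishes and the other does not.

The procedure also needs the converse statement, that a local maximum is a source. In [1], two sources produced three maxima, and the cause was left open.

The criterion has since been studied as a way of finding sparse vectors in a subspace [2]. For related dictionary learning objectives there are general results on local optimality and on sharp local minima [3,4]. Descriptions of *all* local optima have needed special distributions. Sun et al. [5] treated a smoothed objective for Bernoulli–Gaussian sources. Bai et al. [6] showed that the limiting $L_1$ objective has no spurious optimum for identically distributed Bernoulli–Gaussian sources that are nonzero with probability at most $1/2$.

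Work on Khinchin inequalities reaches further. The arguments of [7,8] apply to Gaussian scale mixtures, and those of Malliaris [9] to laws whose characteristic function is log-convex in $t^2$. Such characteristic functions are monotone on the half-line, whereas that of a sparse source with bounded amplitude may oscillate. Havrilla and Tkocz [10] allow any i.i.d. symmetric sources that vanish with probability at least $1/2$, but identify only the global maximum. For other contrasts, uniqueness results are known for kurtosis [11] and for strongly sub- or super-Gaussian densities [12]. Spurious solutions are known for bimodal sources [13].

In this paper we describe all local maxima of the limiting criterion of [1] under shape conditions on the amplitudes. The sources need not be identically distributed, and some dependence is allowed. Section 2 states the theorems, Section 3 applies them to model spectra, and Section 4 discusses the method and its limits. The proofs are in Appendix A.

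## 2. Theory

### 2.1. Separation by maximizing sparsity

Let $\mathbf y(n)=\mathbf A\mathbf x(n)$, $n=1,\dots,N$, where $\mathbf x(n)$ contains $K\ge2$ sources and $\mathbf A$ has full column rank. The combinations of the mixtures are the signals $z(n)=\mathbf q\cdot\mathbf x(n)$. The criterion of [1] is

$$J_N(\mathbf q)=\sqrt N\,\|\mathbf z\|_2/\|\mathbf z\|_1 .$$

All sources are assumed to have finite positive variance. For stationary ergodic sources, $J_N$ converges to

$$J(\mathbf q)=\frac{\sqrt{E(\mathbf q\cdot\mathbf x)^2}}{E|\mathbf q\cdot\mathbf x|}.\tag{1}$$

We identify proportional vectors $\mathbf q\neq0$. Source $k$ corresponds to the coordinate vector $\mathbf e_k$, and any other local maximum is called *spurious*. The non-overlap condition for source $k$ is

$$P(x_k=0,\ x_j\ne0)>0\quad\text{for all }j\ne k.\tag{2}$$

### 2.2. Three types of source

Suppose a source has law $(1-\theta)\delta_0+\theta p(x)\,dx$ with $p$ even. We call $\theta$ its *activity* and $p$ its *amplitude density*.

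- **Type I:** $\theta\le5/7$, and $p(\sqrt s)$ is convex in $s>0$.
- **Type II:** $\theta\le1/3$, and $p$ is unimodal, that is, nonincreasing on $(0,\infty)$.

Type I amplitudes include all Gaussian scale mixtures, all even densities convex on $(0,\infty)$, and the densities proportional to $(1-x^2)_+^\beta$ with $\beta\ge1$.

The third type need not vanish anywhere. Write $j_0(t)=\sin t/t$.

- **Type III:** the characteristic function is

$$\exp\Big\{-\int_0^\infty\big(1-j_0(rt)\big)\,\Pi(dr)\Big\}\tag{3}$$

for a measure $\Pi$ on $(0,\infty)$ with $\int r^2\,\Pi(dr)<\infty$.

These are the symmetric infinitely divisible laws with finite variance, unimodal Lévy measure and no Gaussian part. The law $\delta_0$ counts as belonging to each type.

### 2.3. When the local maxima are the sources

For $\mathbf s\in[0,\infty)^K$ put

$$F(\mathbf s)=E\Big|\sum_k\sqrt{s_k}\,x_k\Big|.$$

**Theorem 1.** *Suppose that, conditionally on a latent variable $\omega$ (which may be constant), the sources are independent, and either all are of type I or each is of type II or III. Then:*

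1. *$F$ is strictly concave.*
2. *$J$ has no spurious local maximum. From every direction there is a path to a source along which $J$ increases.*
3. *Source $k$ is a strict local maximum if the sources are independent, or if (2) holds.*

*For independent sources these statements remain true when independent centered Gaussian variables are added to the sources.*

For independent sources, then, there are exactly $K$ local maxima, and they are the sources. The proof is given in Appendices A.1–A.3. The next theorem shows that $5/7$ is optimal and that some shape condition is necessary.

**Theorem 2.** *For i.i.d. sources, $(1,\dots,1)$ is a strict local maximum of $J$ in each of the following cases:*

1. *$p(x)=\frac34(1-x^2)_+$, $\theta>5/7$, and $K$ is sufficiently large in terms of $\theta$;*
2. *$p$ is uniform on $[-1,1]$, $0.551\le\theta<1$, and $K=4$;*
3. *the sources are symmetric with values in $\{0,\pm1\}$, however sparse, and $K=2$.*

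The theorem of [1] is stated for two sources. In that case we can treat all unimodal amplitudes sharply, with arbitrary dependence between the supports.

Let $x_k=b_ka_k$ with $b_k\in\{0,1\}$, and put $\pi_{ij}=P(b_1=i,b_2=j)$. Assume that $a_1$, $a_2$ and the pair $(b_1,b_2)$ are independent, and that $\pi_{10},\pi_{01}>0$.

**Theorem 3.** *The local maxima of $J$ are exactly the two sources, for all even unimodal amplitude densities of finite variance, if and only if*

$$\pi_{11}\le\tfrac32\sqrt{\pi_{10}\pi_{01}}.\tag{4}$$

For independent sources of equal activity, (4) reads $\theta\le3/5$. Theorems 2 and 3 are proved in Appendices A.4 and A.5.

### 2.4. Selecting the sources from a finite record

Sampling can give a nonsmooth objective local optima that its limit does not have [14]. A selection rule is therefore still useful.

Consider the paths from a local maximum $\mathbf q$ of $J_N$ to a strictly higher point. The *prominence* of $\mathbf q$ is the infimum, over these paths, of the largest drop below $J_N(\mathbf q)$. It is infinite at a global maximum. Put $\varepsilon_N=\sup|J_N-J|$.

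**Theorem 4.** *Let $\mathbf x(n)$ be stationary and ergodic. Suppose its marginal law satisfies the hypotheses of Theorem 1, with the sources independent or with (2) true for all $k$. Alternatively, suppose it is as in Theorem 3 and satisfies (4). There is $\delta>0$ such that, almost surely:*

1. *$\varepsilon_N\to0$, and the set of local maxima of prominence at least $\delta$ converges to $\{\mathbf e_1,\dots,\mathbf e_K\}$ in Hausdorff distance.*
2. *If (2) holds for all $k$, these two sets are equal for all large $N$, and every other local maximum has prominence at most $2\varepsilon_N$.*

In the second case, keeping the $K$ most prominent maxima recovers the sources exactly from a sufficiently long record. The proof is given in Appendix A.6.

## 3. Results for model spectra

### 3.1. Completely overlapping lines

Consider a spectrum

$$x(n)=\sum_m a_m\,h(n-\tau_m).$$

The line positions $\tau_m$ form a Poisson process of intensity $\mu$. The line shape $h\in L^1\cap L^2$ is odd, as first-derivative Lorentzian and Gaussian lines are. The heights $a_m>0$ are i.i.d. and independent of the positions, with finite variance and a nonincreasing density.

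Such a height has the law of $R|U|$, where $U$ is uniform on $[-1,1]$ and independent of $R>0$. Campbell's formula and the oddness of $h$ give

$$\log Ee^{itx(n)}=-\mu\int E\big[1-j_0(tR|h(u)|)\big]\,du .$$

The spectrum is therefore of type III. Theorem 1 applies to independent spectra of this kind at every line density and line width. With Lorentzian lines the samples are almost surely nonzero, so none of the conditions of [1] applies.

### 3.2. Dependent spectra

The variable $\omega$ in Theorem 1 can be a vector of arbitrarily dependent envelopes, activities or line densities.

Some structure is needed, however. The long-record condition of [1] is stated for uncorrelated sources, but its proof uses independence. Let $(x_1,x_2)$ be uniform on $\pm(1,4),\pm(4,-1),\pm(0,1)$. These sources are uncorrelated, and the first satisfies (2). Yet $E|x_1+tx_2|=(5+3t+|t|)/3$ near $t=0$, so the first source is not a local maximum.

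### 3.3. Gaussian noise

Let the sources be independent and as in Theorem 1, and let $\mathbf A$ be square. Suppose the measurements contain independent centered Gaussian noise of known covariance $\Sigma$. Put $C=\operatorname{Cov}(\mathbf y)-\Sigma$.

In the spirit of quasi-whitening [15], choose $c$ with $cC\succeq\Sigma$ and add further Gaussian noise of covariance $cC-\Sigma$. In source coordinates the total noise now has diagonal covariance. By Theorem 1, the local maxima of the limiting criterion are exactly the rows of $\mathbf A^{-1}$, at every noise level.

## 4. Discussions and conclusions

Table 1 summarizes the results for independent symmetric sources.

**Table 1.** Largest activity bound that excludes spurious maxima of $J$.

| Class | Number of sources | Bound |
|---|---|---|
| Amplitude density convex in $x^2$ | arbitrary | exactly $5/7$ |
| Unimodal amplitude | two | exactly $3/5$ |
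| Unimodal amplitude | arbitrary | between $1/3$ and $0.551$ |
| Type III | arbitrary | no restriction |
| Arbitrary amplitude | two | no positive bound |

Two causes of spurious maxima emerge: excessive overlap, and amplitudes concentrated away from zero.

Several ingredients of the proof are borrowed. Concavity in squared weights is used in [8,16]. The Fourier formula for $E|z|$ is the one used by Haagerup [17]. Lifting to radial vectors is standard for Khinchin inequalities [18], and comparison through auxiliary functions is modeled on [19]. Theorem 4 follows the idea behind the stability of persistence [20].

The new step handles oscillating characteristic functions, for which the integrand in the Hessian changes sign. We bound the tail of a product of characteristic functions by a geometric mean of its earlier values. This bound is preserved under multiplication, so it holds for any number of sources.

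We have not determined the exact constant in the third row of Table 1. Symmetry is assumed throughout, and Theorem 4 gives no explicit record length. No experiments are reported.

## Appendix A

### A.1. Products of characteristic functions

Let $j_n$ be the spherical Bessel functions and $\Lambda_n(t)=(2n+1)!!\,j_n(t)/t^n$. We use the following standard facts [21]. First, $\Lambda_n'=-t\Lambda_{n+1}/(2n+3)$ and $t^2j_1^2\le1+t^{-2}$. The recurrences also give

$$\big[t^m(j_n^2+j_{n+1}^2)\big]'=t^{m-1}\big[(m+2n)j_n^2+(m-2n-4)j_{n+1}^2\big].\tag{A1}$$

The first positive zeros of $j_1$ and $j_2$ are $z_1=4.4934\ldots$ and $z_2=5.7634\ldots$. By the product formula, $-\log\Lambda_n$ is a power series in $t^2$ with positive coefficients on $[0,z_n)$:

$$-\log\Lambda_1=\frac{t^2}{10}+\frac{t^4}{700}+\cdots,\qquad-\log\Lambda_2=\frac{t^2}{14}+\frac{t^4}{1764}+\cdots.\tag{A2}$$

We also use $|j_0(z_1)|<0.2173$, $j_0<0.1284$ on $[z_1,\infty)$, $j_1(z_2)^2<0.0275$, and $\int_0^vj_0>1.418$ for $v\ge\pi$.

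Put

$$\psi_1=\frac{2+5\Lambda_1}{7},\qquad\psi_2=\frac{2+j_0}{3}.$$

Let $\mathcal P_i$ consist of the finite products $\Phi(t)=e^{-\gamma t^2/2}\prod_m\psi_i(r_mt)$ with $\gamma>0$. In $\mathcal P_2$ we also allow a factor (3). Both classes are closed under dilation. Write $V=-\Phi''(0)$.

**Lemma 1.** *We have $\psi_1\ge\max(0.22,e^{-t^2/14})$ and $\psi_2\ge e^{-t^2/18}$. Every $\Phi\in\mathcal P_i$ satisfies $\Phi(t)\ge e^{-Vt^2/2}$.*

*Proof.* The function $\Lambda_1$ decreases on $[0,z_2]$, and $|\Lambda_1|<0.092$ afterwards. Hence $\psi_1\ge0.22$.

On $[0,z_2]$, (A2) gives $d\psi_1/d(t^2)=-\Lambda_2/14\ge-e^{-t^2/14}/14$, which we integrate. Beyond $z_2$ we have $e^{-t^2/14}<0.22$.

Likewise $d\psi_2/d(t^2)=-\Lambda_1/18\ge-e^{-t^2/18}/18$ on $[0,z_1]$. Beyond $z_1$ we have $e^{-t^2/18}<1/3\le\psi_2$. For a factor (3), use $1-j_0(u)\le u^2/6$. ∎

Define probability densities and cutoffs by

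$$\lambda_1(t)=t/10\ \text{ on }[0,\sqrt{20}],\quad T_1=z_2;\qquad\lambda_2(t)=1/6\ \text{ on }[0,6],\quad T_2=2\pi.$$

**Lemma 2.** *If $\Phi\in\mathcal P_i$ and $t\ge T_i$, then $\Phi(t)\le\Gamma:=\exp\int\lambda_i\log\Phi$.*

*Proof.* The assertion is additive in $\log\Phi$ and is clear for the Gaussian factor. We check the other factors at every scale.

*Case $i=1$.* Put $X=\frac52\Lambda_1$, $G=\log(1+X)$ and $I(v)=\int_0^vtG(t)\,dt$. Since $z_2^2/20>1.66$, it suffices to prove

$$G(u)\le2I(v)/v^2\quad\text{when }u^2\ge1.66\,v^2.\tag{A3}$$

On $[0,z_1]$, $G$ is nonnegative and decreasing. For $u\ge z_1$ we have $G(u)\le X(u)\le7.7/u^2$. Lemma 1 gives

$$I(z_1)\ge\int_0^\infty t\,(\log3.5-t^2/14)_+\,dt=3.5\log^23.5>5.49.$$

Let $v\le z_1$. If $u\le z_1$, then (A3) follows from monotonicity. Otherwise $2I(v)/v^2\ge2I(z_1)/z_1^2>7.7/u^2$.

Let $v\ge z_1$. Since $X\ge-0.23$, we have $G\ge X-0.65X^2$. From $j_0'=-j_1$ and (A1) with $m=n=0$,

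$$\int_{z_1}^vtX\,dt=\tfrac{15}2\big(j_0(z_1)-j_0(v)\big)>-2.6,\qquad\int_{z_1}^\infty tX^2dt=\tfrac{225}{16}j_0(z_1)^2<0.67.$$

Thus $I(v)>2.45$. Now (A3) follows from $4.9\times1.66>7.7$.

*Case $i=2$.* Up to constants, the logarithms of the factors are positive mixtures of dilates of $G=j_0$ and $G=\log(1+j_0/2)$. It suffices to show $vG(v)\le\int_0^vG$ for all $v$. The running mean of $G$ is then nonincreasing and dominates all later values of $G$.

For $v\le\pi$ both functions decrease. For $v\ge\pi$, the first satisfies $vG(v)\le1<\int_0^vG$. The second satisfies $vG(v)\le1/2$. We have $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\log(1+x)\ge x-3x^2/5$ for $x\ge-1/6$. Therefore

$$\int_0^vG\ge0.709-\frac18\int_0^\infty j_0^2-\frac1{40}\int_\pi^\infty j_0^2\ge0.709-\frac\pi{16}-\frac1{40\pi}>\frac12.\qquad∎$$

### A.2. The main estimate

Put $w_i=\psi_i''-\psi_i'/t-\psi_i'^2/\psi_i$. Explicitly,

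$$49w_1=t^2\Big(\Lambda_3-\frac{\Lambda_2^2}{\psi_1}\Big),\qquad3w_2=j_2-\frac{j_1^2}{2+j_0}.$$

**Lemma 3.** *For $\Phi\in\mathcal P_i$ we have $\int_0^\infty\Phi w_i\,dt\ge10^{-3}e^{-6V}$.*

*Proof.* As a radial function on $\mathbb R^3$, $j_0$ is the Fourier transform of the uniform law on the unit sphere. For $n\ge1$, $\Lambda_n$ is the transform of the probability density proportional to $(1-u^2)^{n-1}$ on the unit ball, where $u$ is the radius.

Hence $\Phi$ is the transform of a bounded radial density $\rho\ge0$. For $i=1$, $\rho$ is nonincreasing in $u$, because convolution preserves this property of radial densities. For integrable radial $h$,

$$\int_0^\infty\Phi\,\hat h\,t^2dt=2\pi^2\int_{\mathbb R^3}\rho h.\tag{A4}$$

We use (A4) to replace $w_i$ by an integrable kernel $k$ that is positive on $(0,T_i)$. For such a kernel, Jensen's inequality and Lemma 2 give

$$\int_0^\infty\Phi k\ge\Gamma\,(P_+-P_-),\qquad P_+=\exp\int\lambda_i\log\frac{k}{\lambda_i},\quad P_-=\int_{T_i}^\infty k_-,\tag{A5}$$

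where $k_-=\max(-k,0)$. Lemma 1 gives $\Gamma\ge e^{-6V}$.

**Case $i=1$.** Let $\kappa^2=10/21$ and $H(t)=\Lambda_2(\kappa t)^2$. Then $\Lambda_3$ and $H$ are the transforms of the probability densities

$$h_1=\frac{105}{32\pi}(1-u^2)_+^2,\qquad h_0=\frac{105}{32\pi}\,c\,W\Big(\frac u{2\kappa}\Big),\qquad c=\frac{16}{49\kappa^3}<1.$$

Here $W(u/2)$ is the self-convolution of $(1-u^2)_+$, normalized to equal 1 at zero. Direct integration gives

$$W(x)=1-7x^2+\tfrac{35}4x^3-\tfrac72x^5+\tfrac34x^7\quad(0\le x\le1),$$

and $W=0$ beyond 1.

The function $(h_1-h_0)/u^2$ is convex on $(0,1]$, since $c<1$ and $\frac72x^3-\frac34x^5$ is convex on $[0,1]$. It is positive near 0 and negative at 1. So $h_1-h_0$ changes sign once, from positive to negative, and it has integral zero. As $\rho$ is nonincreasing, $\int\rho(h_1-h_0)\ge0$. By (A4),

$$49\int\Phi w_1\ge\int\Phi k,\qquad k=t^2\big(H-\Lambda_2^2/\psi_1\big).$$

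*Positive part.* On $(0,z_2)$, Lemma 1 and (A2) give

$$\frac{\Lambda_2^2}{\psi_1H}\le\exp\Big\{\frac{t^2}{14}-\frac{(1-\kappa^2)t^2}{7}-\frac{(1-\kappa^4)t^4}{882}\Big\}\le e^{-\xi},\qquad\xi=\frac{t^2}{294}\Big(1+\frac{t^2}4\Big).$$

Thus $k\ge t^2H(1-e^{-\xi})\ge t^2H\xi e^{-\xi/2}>0$.

Under $\lambda_1$, $t^2$ is uniform on $[0,20]$. Since $\log H$ is concave in $t^2$, its mean is at least $\log\Lambda_2(\sqrt{200/21})>\log0.4737$. The last bound follows from $\Lambda_2\ge1-t^2/14+t^4/504-t^6/33264$. The mean of $\xi/2$ is less than $0.074$. Hence

$$\log P_+\ge\log\frac{10}{294}+\frac32(\log20-1)+\Big(\frac65\log6-1\Big)+\log0.4737-0.074>-0.059,$$

and $P_+>0.94$.

*Negative part.* Let $I_n=\int_{z_2}^\infty j_n^2t^{-2}dt$. Apply (A1) with $m=-1$, using $j_0(z_2)=3j_1(z_2)/z_2$:

$$7I_2-I_1=\frac{j_1(z_2)^2}{z_2},\qquad I_0+5I_1=\Big(1+\frac9{z_2^2}\Big)\frac{j_1(z_2)^2}{z_2}.$$

Since $I_0\ge0$, we obtain $225I_2<0.193$. Thus $P_-\le225I_2/0.22<0.88$. As $0.06/49>10^{-3}$, (A5) proves this case.

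**Case $i=2$.** With $x=9u^2/2$, put

$$h_0=(1-u^2)(1+x+x^2/2)e^{-x}\le(1-u^2)_+.$$

The transform of the right side is $8\pi j_2/t^2$. The transform of $e^{-bu^2}$ is $(\pi/b)^{3/2}e^{-t^2/4b}$. Differentiating it in $b$ gives $\hat h_0=8\pi L/t^2$, where

$$L=c_0t^2e^{-y}(1+y)\Big(1-\frac y{y_1}\Big)\Big(1-\frac y{y_2}\Big),\quad y=\frac{t^2}{18},\quad y_{1,2}=\frac92\mp\frac3{\sqrt2},\quad c_0=\frac{7\sqrt{2\pi}}{432}.$$

By (A4), $3\int\Phi w_2\ge\int\Phi k$ with $k=L-j_1^2/(2+j_0)$. On $(0,2\pi]$ we have $L>0$, and we write $k=L(1-\zeta)$.

*Positive part.* For $t\le z_1$ we have $y<9/8$ and $y-\log(1+y)\le y^2/2$. Also,

$$-\sum_{m=1}^2\log\Big(1-\frac y{y_m}\Big)\le\frac{4y}7+\frac{(y_1^{-2}+y_2^{-2})y^2}{2(1-y/y_1)}\le\frac{4y}7+0.2y^2.$$

So $L\ge c_0t^2\exp(-2t^2/63-t^4/350)$. Lemma 1 and (A2) now give

$$\zeta\le\frac1{27c_0}\exp\Big\{-\Big(\frac15-\frac1{18}-\frac2{63}\Big)t^2\Big\}\le0.912\,e^{-t^2/9}.$$

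Consequently

$$-\int_0^{z_1}\log(1-\zeta)\,dt\le\frac{3\sqrt\pi}2\sum_{n\ge1}\frac{0.912^n}{n^{3/2}}<4.49.$$

Here the first 15 terms sum to less than $1.647$, and a geometric series bounds the rest by $0.041$.

On $[z_1,2\pi]$ we have $t^2j_1^2/(2+j_0)\le(1+z_1^{-2})/(2-z_1^{-1})<0.591$. The function $t^2L$ is log-concave in $y$ there. At $t=z_1,6,2\pi$ it exceeds $5$, $2.37$ and $1.17$, respectively. Hence $\zeta<1/4$ on $[z_1,6]$ and $\zeta<1$ on $[6,2\pi]$. In particular, $-\int_{z_1}^6\log(1-\zeta)<0.44$.

Let $\ell(b)=\int_0^1\log(1-bu^2)\,du$, an elementary integral. The mean of $\log L$ on $[0,6]$ is

$$\log(36c_0)-\tfrac83+\ell(-2)+\ell(2/y_1)+\ell(2/y_2).$$

This exceeds $0.3799-\frac83+0.4496-0.4143-0.1115>-2.363$. Therefore $P_+>6\exp(-2.363-4.93/6)>0.248$.

*Negative part.* We have

$$\int_0^\infty L_-\,dt=\frac{\sqrt\pi}{18}\int_{y_1}^{y_2}\sqrt y\,(1+y)e^{-y}(y-y_1)(y_2-y)\,dy<0.201.$$

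To obtain the bound, insert the tangent estimate $\sqrt y(1+y)e^{-y}\le10e^{-4-0.675(y-4)}$, valid by log-concavity, and integrate.

By (A1) with $m=1$ and $n=0$,

$$3\int_{2\pi}^\infty j_1^2=\frac1{2\pi}+\int_{2\pi}^\infty j_0^2<0.24,$$

since the last integral equals $\pi/2-\operatorname{Si}(4\pi)<0.079$. On this range $2+j_0\ge2-1/(3\pi)>1.89$. Hence $P_-<0.201+0.08/1.89<0.244$. As $0.004/3>10^{-3}$, (A5) completes the proof. ∎

### A.3. Proof of Theorem 1

**(1)** First let the sources be independent. If $p(\sqrt s)$ is convex and $p$ is integrable, then $p(\sqrt s)$ decreases to zero and is a positive mixture of the functions $(r^2-s)_+$. So $p$ is a scale mixture of $\frac34(1-x^2)_+$, whose characteristic function is $\Lambda_1$. Similarly, an even unimodal density is a scale mixture of uniform densities.

A source of type I or II therefore has characteristic function $E\psi_i(R_kt)$, with $i=1$ or $2$ and $R_k\ge0$. A smaller activity corresponds to an atom of $R_k$ at zero.

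Condition on the values $R_k=r_k$. Let $g_k(s_k,t)$ be the logarithm of the conditional characteristic function of $\sqrt{s_k}x_k$. Gaussian noise in $x_k$ adds a term linear in $s_k$. For $0<\epsilon\le1$ put

$$\Phi=\exp\Big\{-\frac{\epsilon t^2}2+\sum_kg_k\Big\},\qquad F_\epsilon(\mathbf s)=\frac2\pi\int_0^\infty\frac{1-\Phi(t)}{t^2}\,dt.\tag{A6}$$

This is the first absolute moment of the variable with characteristic function $\Phi$. It tends to the conditional version of $F$ as $\epsilon\to0$.

Fix a segment in $[0,\infty)^K$ with direction $\mathbf v\ne0$, and discard the coordinates that vanish on it. On compact parts of its interior, $\partial_{s_k}g_k$ and $\partial_{s_k}^2g_k$ are $O(t^2)$. We may thus differentiate under the integral:

$$-D_{\mathbf v}^2F_\epsilon=\frac2\pi\int_0^\infty\Phi\Big(\sum_kv_k\partial_{s_k}g_k\Big)^2\frac{dt}{t^2}+\frac1{2\pi}\sum_k\frac{v_k^2}{s_k}d_k.$$

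For types I and II,

$$d_k=r_k^2\int_0^\infty\frac{\Phi(t)}{\psi_i(r_k\sqrt{s_k}\,t)}\,w_i(r_k\sqrt{s_k}\,t)\,dt.$$

For type III, the identity $j_0''-j_0'/t=j_2$ gives

$$d_k=\int r^2\int_0^\infty\Phi(t)\,j_2(r\sqrt{s_k}\,t)\,dt\,\Pi_k(dr).$$

Both $\Phi$ and the displayed quotient belong to the relevant class $\mathcal P_i$, and $j_2\ge3w_2$. After a dilation, Lemma 3 shows that $d_k\ge0$. If $r_k>0$ or $\Pi_k\ne0$, it gives a positive lower bound that is uniform in $\epsilon$ and locally uniform on the open segment.

The limit as $\epsilon\to0$ is therefore concave. It is strictly concave on the segment if such an index has $v_k\ne0$. This event has positive probability, because no source is identically zero. Averaging over the $R_k$ proves (1) for independent sources. Averaging also over $\omega$ proves the general case.

**(2)** Scale the sources to unit variance. Their joint law is invariant under sign changes of the coordinates. Hence $J(\mathbf q)=1/F(q_1^2,\dots,q_K^2)$ on the unit sphere.

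A point of the simplex that is not a vertex is interior to a segment in its face. By strict concavity, $F$ decreases strictly in at least one direction along this segment, until a smaller face is reached. Repeating this leads to a vertex. Taking square roots with the original signs gives the required path.

**(3)** We claim that, for each $j\ne k$,

$$\liminf_{\epsilon\downarrow0}\frac{F(\mathbf e_k+\epsilon\mathbf e_j)-F(\mathbf e_k)}\epsilon>\frac{F(\mathbf e_k)}2.\tag{A7}$$

By sign symmetry the numerator is at least $\sqrt\epsilon\,E[|x_j|1_{x_k=0}]$. This proves (A7) under condition (2).

For independent sources, Lemma 1 and Jensen's inequality show that the characteristic function $\phi_k$ of $x_k$ satisfies $\phi_k\ge e^{-t^2/2}$. The two functions differ because $x_k$ is not Gaussian. The moment formula in (A6) then gives $F(\mathbf e_k)<\sqrt{2/\pi}$. By the same formula and Fatou's lemma, the left side of (A7) is at least $\pi^{-1}\int_0^\infty\phi_k\ge1/\sqrt{2\pi}$. This proves (A7).

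Let $\mathbf u\ge0$ have $u_k=0$ and small positive sum $\epsilon$. Concavity and (A7) give

$$F(\mathbf e_k+\mathbf u)\ge\sum_j\frac{u_j}\epsilon F(\mathbf e_k+\epsilon\mathbf e_j)>F(\mathbf e_k)\sqrt{1+\epsilon}.$$

So $\mathbf e_k$ is a strict local maximum of $J$. ∎

### A.4. Proof of Theorem 2

Suppose $F$ is $C^2$ near $\mathbf s=(1,\dots,1)$, and let subscripts denote derivatives there. By symmetry this point is critical on $\sum s_k=K$, with tangential Hessian $F_{11}-F_{12}$ times the identity. In the first two cases it suffices to show $F_{11}>F_{12}$.

**(1)** Let $\phi=1-\theta+\theta\Lambda_1$. Its first two derivatives are $O(t^{-2})$, so (A6) can be differentiated twice with $\epsilon=0$. This gives

$$F_{11}-F_{12}=\frac1{2\pi}\int_0^\infty\phi^{K-2}\,t^2\Big(\frac{\theta^2}{25}\Lambda_2^2-\frac\theta{35}\phi\Lambda_3\Big)dt.$$

The bracket is $O(t^{-4})$ at infinity. At zero it equals $\theta(\theta-5/7)/25>0$. A small fixed interval $[0,t_0]$ thus contributes at least a positive multiple of $K^{-3/2}$. The remainder is exponentially small in $K$, because $\sup_{t\ge t_0}|\phi|<1$.

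**(2)** For independent $U_m$ uniform on $[-1,1]$ and positive $q_m$,

$$E\Big|\sum_{m=1}^nq_mU_m\Big|=\frac{\sum_{\boldsymbol\sigma\in\{\pm1\}^n}\big(\prod_m\sigma_m\big)(\boldsymbol\sigma\cdot\mathbf q)^n|\boldsymbol\sigma\cdot\mathbf q|}{2^n(n+1)!\prod_mq_m}.$$

Hence $F$ is $C^2$ on the open orthant. For unit weights and $n=1,2,3,4$, these moments are $\frac12,\frac23,\frac{13}{16},\frac{14}{15}$.

The function $E|z+\sqrt sU_1|$ equals $(s+z^2)/(2\sqrt s)$ for $z^2\le s$, and $|z|$ otherwise. With $Z=x_2+x_3+x_4$, it follows that

$$F_{11}=-\frac\theta8E\big[(1-3Z^2)1_{|Z|\le1}\big].$$

Given $0,1,2,3$ nonzero terms in $Z$, the expectation is $1,0,\frac18,\frac1{15}$. Homogeneity gives $F_{11}+3F_{12}=-F/16$. With $\eta=\theta/(1-\theta)$ we obtain

$$48(F_{11}-F_{12})=F+64F_{11}=\theta(1-\theta)^3\Big(\frac25\eta^3+\frac14\eta^2+4\eta-6\Big).$$

The last factor increases with $\eta$ and is positive at $\theta=0.551$.

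**(3)** The convex piecewise linear function $E|x_1+tx_2|$ has a corner at $t=1$. So the derivative of $1/J(1,t)$ jumps upward there. Since $J(1,t)=J(1,1/t)$, the two one-sided derivatives are opposite. Hence $1/J(1,t)$ has a strict local minimum at $t=1$. ∎

### A.5. Proof of Theorem 3

Let $Q(s_1,s_2)=\big(E|\sqrt{s_1}b_1U_1+\sqrt{s_2}b_2U_2|\big)^2$. It is homogeneous of degree one and $C^1$ on the open quadrant. For $0<s\le1$,

$$g(s):=Q(1,s)=(\alpha+\beta\sqrt s+\gamma s)^2,\qquad\alpha=\frac{\pi_{10}+\pi_{11}}2,\quad\beta=\frac{\pi_{01}}2,\quad\gamma=\frac{\pi_{11}}6.$$

Therefore

$$2s^{3/2}g''(s)=4\gamma^2s^{3/2}+3\beta\gamma s-\alpha\beta.$$

At $s=1$ the right side equals $\pi_{11}^2/9-\pi_{10}\pi_{01}/4$.

Suppose (4) holds. Then $g''<0$ on $(0,1)$, and the same is true with the sources exchanged. Thus $Q$ is concave, and strictly so along nonradial segments. It follows that $\sqrt Q$ is strictly concave.

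Write $a_k=R_kU_k$ with $R_k>0$. Then $F(\mathbf s)=E\sqrt{Q(R_1^2s_1,R_2^2s_2)}$ is strictly concave. Both sources satisfy (2), so the last two parts of Appendix A.3 apply.

Suppose (4) fails. Then $g''(s_0)>0$ for some $s_0\in(0,1)$. Let $\mu_1+\mu_2s$ be the tangent to $g$ there. We have $\mu_2>0$ and $\mu_1=\sqrt{g(s_0)}(\alpha-\gamma s_0)>0$. The ratio $g(s)/(\mu_1+\mu_2s)$ has a strict local minimum at $s_0$.

Take $R_k=\sqrt{c_k/\epsilon}$ with probability $\epsilon$, and $R_k=1$ otherwise. As $\epsilon\to0$, $E|R_k-1|\to0$ and $ER_k^2\to1+c_k$. Choose $c_k>0$ so that the limiting source variances are proportional to $\mu_1,\mu_2$. Then $J(1,\sqrt s)^{-2}$ converges uniformly near $s_0$ to a positive multiple of the ratio. For small $\epsilon$, $J$ has a spurious local maximum near $(1,\sqrt{s_0})$. ∎

### A.6. Proof of Theorem 4

The sample means of $|\mathbf q\cdot\mathbf x|$ and $(\mathbf q\cdot\mathbf x)^2$ converge by the ergodic theorem. They are convex in $\mathbf q$, so the convergence is almost surely uniform on the sphere. Hence $\varepsilon_N\to0$.

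Let $D_k=\{\mathbf e_k+\mathbf h:h_k=0,\ \|\mathbf h\|_\infty\le r\}$. For small $r$, $\mathbf e_k$ is the only maximizer of $J$ on $D_k$. Choose $\delta>0$ with $J\le J(\mathbf e_k)-2\delta$ on the boundary of each $D_k$.

**(1)** Maximizers of $J_N$ on $D_k$ converge to $\mathbf e_k$. A path from one of them to a higher point must leave $D_k$. Their prominence is therefore at least $2\delta-2\varepsilon_N$, which eventually exceeds $\delta$.

Let $\mathbf q$ be any local maximum of $J_N$. Follow a path of increasing $J$ from $\mathbf q$ to a source $\mathbf e_l$. Along it, $J_N\ge J_N(\mathbf q)-2\varepsilon_N$. If $\mathbf q\notin D_l$, then $J(\mathbf q)\le J(\mathbf e_l)-2\delta$. So $J_N(\mathbf q)<J_N(\mathbf e_l)$ once $\varepsilon_N<\delta$, and $\mathbf q$ has prominence at most $2\varepsilon_N$. The same argument applies to arbitrarily small neighborhoods of the sources, which proves (1).

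**(2)** Put $z=\mathbf h\cdot\mathbf x$. Then

$$|x_k+z|\ge|x_k|+\operatorname{sgn}(x_k)z+|z|1_{x_k=0}.$$

Sign symmetry gives $E[\operatorname{sgn}(x_k)z]=E[x_kz]=0$. It also gives $E[|z|1_{x_k=0}]\ge c\|\mathbf h\|_\infty$, where $c=\min_{j\ne k}E[|x_j|1_{x_k=0}]>0$. Writing $\langle\cdot\rangle$ for sample means, we obtain, uniformly in $\mathbf h$,

$$\langle|x_k+z|\rangle\ge\langle|x_k|\rangle+(c-o(1))\|\mathbf h\|_\infty,$$

$$\langle(x_k+z)^2\rangle\le\langle x_k^2\rangle+o(1)\|\mathbf h\|_\infty+C\|\mathbf h\|_\infty^2.$$

The constants $c$ and $C$ depend only on the source law. If $r$ was chosen small enough, $\mathbf e_k$ is thus the only maximizer of $J_N$ on $D_k$ for all large $N$. The path argument in (1) now also covers $\mathbf q\in D_l\setminus\{\mathbf e_l\}$. ∎
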